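# A Tight Converse for Separate Decoding of Items with Arbitrary Test Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separate decoding looks for $k$ defectives among $p$ items by making one decision per item. Under Bernoulli testing, it needs about $k\log(p/k)/C_{\rm sep}$ tests for partial recovery, where $C_{\rm sep}$ is strictly below the capacity of the noise channel. We prove that no test matrix does better. The result holds for $k=\Theta(p^\theta)$ with $\theta\in(0,1)$, and for any finite-output memoryless noise applied to the OR of each test. Each decision may use the entire matrix and the outcomes of the item's own tests. If the noise has full support, it may also use the histogram of all outcomes. For such decoders, we find the minimum average number of errors, to first order, at every number of tests. The same threshold governs the error probability of partial recovery: for every $\theta$ if that probability must be at most $1/p$, and with a strong converse if $\theta\ge\frac12$. The main tool is a non-asymptotic divergence bound that is valid for arbitrarily dependent tests. We also show that the converse fails if OR is replaced by parity.

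## I. Introduction

In non-adaptive group testing, a fixed collection of pools is tested in order to find a small set of defective items. Malyutov and Mateev [1] proposed to decide the status of each item by its own hypothesis test. Scarlett and Cevher [2] analyzed this method for a growing number of defectives. In the noiseless and symmetric noise models, they showed that it achieves partial recovery at about $70\%$ of the optimal rate. They also proved a matching converse, but only for i.i.d. Bernoulli matrices and only for the average number of errors. They left two open problems: to allow arbitrary matrices, and to treat the error probability.

The first problem asks whether the loss comes from the decoder or from the design. Structured matrices are known to help other efficient decoders, and spatial coupling even allows them to reach capacity [3]. Dependence between tests can also help a separate decoder, as we explain in Section III-A. We show that it nevertheless cannot improve the optimal rate.

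### A. Problem Setup

The defective set $S$ is uniform over the $k$-subsets of $\{1,\dots,p\}$, and $\beta_j=\mathbb 1\{j\in S\}$. Unless stated otherwise, $k=\Theta(p^\theta)$ for a fixed $\theta\in(0,1)$, and $p\to\infty$. The test matrix $\mathbf X\in\{0,1\}^{n\times p}$ is arbitrary. It may be random, independently of $S$. We write $\mathbf X_j$ for its $j$-th column, and $V_j$ for the set of tests containing item $j$.

Let $U_i=1$ if test $i$ contains a defective, and $U_i=0$ otherwise. Given these inputs, the outcomes $Y_i\sim W_{U_i}$ are independent. Here $W_0\ne W_1$ are fixed distributions on a finite alphabet. The noise has *full support* if both distributions are strictly positive. Symmetric noise with crossover probability $\rho\in(0,\frac12)$ is an example.

Using natural logarithms, define

$$
P_\nu=e^{-\nu}W_0+(1-e^{-\nu})W_1,\qquad C_{\rm sep}=\max_{\nu>0}\ \nu D(W_1\|P_\nu),\qquad n^*=\frac{k\log(p/k)}{C_{\rm sep}}. \tag{1}
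$$

The maximum exists and is positive, since $0<D(W_1\|P_\nu)\le-\log(1-e^{-\nu})$. The quantity $n^*$ is the Bernoulli threshold of [2], optimized over $\nu$.

For an estimate $\hat S$, let $N_{\rm pos}=|\hat S\setminus S|$, $N_{\rm neg}=|S\setminus\hat S|$ and $N_{\rm err}=N_{\rm pos}+N_{\rm neg}$. The error probability of partial recovery is

$$
P_e(d_{\rm pos},d_{\rm neg})=\mathbb P[N_{\rm pos}>d_{\rm pos}\ \text{or}\ N_{\rm neg}>d_{\rm neg}].
$$

### B. Separate Decoding of Items

In [2], a separate decoder is any rule of the form

$$
\hat\beta_j=\phi_j(\mathbf X_j,\mathbf Y). \tag{2}
$$

For a fixed matrix, (2) is no restriction at all: $\phi_j$ can store $\mathbf X$ and return one coordinate of an optimal joint decoder. A converse for arbitrary matrices must therefore limit what is seen of the *other* items' tests. We use the following two classes.

- In an **own-test decoder**, $\hat\beta_j$ depends on $\mathbf Y$ only through $Y_{V_j}=(Y_i)_{i\in V_j}$.
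- In a **histogram decoder**, $\hat\beta_j$ depends on $\mathbf Y$ only through $Y_{V_j}$ and the number of occurrences of each symbol in $\mathbf Y$.

In both classes, the rules may be randomized, may depend on all of $\mathbf X$, and may use unlimited computation. COMP and NCOMP [4] are own-test decoders. The information density rule of [1], [2] is a histogram decoder, as is every rule based on the joint type of $(\mathbf X_j,\mathbf Y)$.

We call a decoder **admissible** if it is an own-test decoder, or if it is a histogram decoder and the noise has full support.

### C. Related Work

**Noisy group testing.** With unrestricted decoding, the threshold for recovery with $o(k)$ errors is $k\log(p/k)/C$, where $C$ is the Shannon capacity of the noise. It is attained in polynomial time [3]. To our knowledge, this has been the best converse available for separate decoding with noise and arbitrary matrices under partial recovery. Sharper results concern specific random designs [2], [5], [6]. For noiseless random designs, [7] gives low-degree evidence of a computational gap at small $\theta$.

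**Noiseless testing with arbitrary matrices.** Mézard and Toninelli [8] used the Harris–FKG inequality to bound the expected number of items that appear in no negative test, obtaining the constant $(\log2)^2$. The same idea underlies the converses in [9], [10]. The noiseless own-test case of our Theorem 3 is essentially a consequence of that argument, and we do not claim it as new. We also borrow from these works the step of summing a per-item bound over the tests. The correlation inequality itself has no direct analog under noise.

### D. Contributions

- For arbitrary matrices and admissible decoders, the minimum of $\mathbb E[N_{\rm err}]$ is $k\big(\max\{0,1-n/n^*\}+o(1)\big)$. The matching converse is Theorem 3.
- Under full-support noise, this converse covers *every* rule (2) whenever the tests are presented in random order (Corollary 1). The design may otherwise be arbitrary.
- For $\theta\ge\frac12$, partial recovery below the threshold succeeds with probability at most $e^{-k^c}$ for some $c>0$ (Theorem 4). This holds for own-test and histogram decoders under every noise channel above.
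- For parity tests, own-test decoders with structured matrices beat the Bernoulli threshold and reach capacity (Proposition 1). Thus, the converse does not extend to all of the models in [2].

This settles the first open problem of [2] for noisy OR tests and the decoders above, and settles the second for $\theta\ge\frac12$. For $\theta<\frac12$, we obtain the sharp threshold under the requirement $P_e\le1/p$, but not under the weaker requirement $P_e\to0$.

## II. Achievability Results

We first record the bounds that our converses will match. The proof adapts the change-of-measure argument of [1], [2] to a statistic that uses only the item's own tests.

**Theorem 1** *(Achievability).* Fix $\alpha\in(0,1]$ and $\eta>0$, and let $1\le d=O(k)$. With
$$n=\big\lceil(1+\eta)\,\alpha k\log(p/d)/C_{\rm sep}\big\rceil$$
tests, there are a random matrix and an own-test decoder such that $\mathbb E[N_{\rm pos}]=o(d)$ and $\mathbb E[N_{\rm neg}]\le(1-\alpha+o(1))k$. Moreover, $P_e(\epsilon k,(1-\alpha+\epsilon)k)\le e^{-k^{1/5}}$ for every fixed $\epsilon>0$ and large $p$.

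*Proof.* Let $\nu$ attain the maximum in (1), and let $r=W_1/P_\nu$, which is bounded. Test only the first $\lfloor\alpha p\rfloor$ items, placing each in each test independently with probability $\nu/(\alpha k)$. Accept a tested item $j$ if
$$
T_j:=\sum_{i\in V_j}\log r(Y_i)>\log\frac pd+\log\log p,
$$
and reject all other items.

By Hoeffding's inequality, the following hold except with probability $e^{-k^{1/4}}$: the number of tested defectives is within $k^{2/3}$ of $\alpha k$, and $\sum_i(r(Y_i)-1)\le nk^{-1/4}$. On this event, a tested non-defective item satisfies
$$
\mathbb E[e^{T_j}\mid S,\mathbf Y]=\prod_{i=1}^n\Big(1+\frac{\nu}{\alpha k}\big(r(Y_i)-1\big)\Big)\le2 .
$$
Given $(S,\mathbf Y)$, the non-defectives are therefore accepted independently, each with probability at most $2d/(p\log p)$. This proves both claims about $N_{\rm pos}$.

For a tested defective, $T_j$ has mean $nC_{\rm sep}/(\alpha k)\ge(1+\eta)\log(p/d)$ and variance $O(\log p)$. It is rejected with probability $o(1)$, which gives the bound on $\mathbb E[N_{\rm neg}]$.

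Given the matrix, this rejection probability depends only on $|V_j|$, and the column weights are independent. By Hoeffding's inequality, the conditional mean of $N_{\rm neg}$ is at most $(1-\alpha+\epsilon/2)k$, except with probability $e^{-\Omega(k)}$. Except with probability $e^{-k^{1/4}}$, no test contains more than $k^{1/4}$ defectives. McDiarmid's inequality [11], applied to the noise, then bounds the probability of a further deviation of $\epsilon k/2$ by $e^{-\Omega(k^{3/2}/n)}$. ∎

## III. Converse Results for the Average Number of Errors

### A. Initial Non-Asymptotic Bound

In this subsection, the matrix is fixed and the items are defective independently, with arbitrary probabilities $\pi_j\in[0,1)$. The *load* of test $i$ is
$$
\nu_i=-\log\mathbb P[U_i=0]=\sum_{j:\,i\in V_j}-\log(1-\pi_j).
$$
If $j$ is defective, then $Y_{V_j}$ has the product distribution $W_1^{V_j}$. We need to bound how far this is from the background distribution of the same outcomes.

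For independent tests, the divergence is $\sum_i D(W_1\|P_{\nu_i})$. In the noiseless case, the Harris inequality shows that dependence can only reduce it. **With noise, this is false.** Take $t$ copies of one test under full-support noise, and let $\chi^2=\chi^2(W_0\|W_1)$. As the load $\nu$ grows, the divergence is asymptotic to
$$\tfrac12e^{-2\nu}\big((1+\chi^2)^t-1\big),$$
whereas $t$ independent tests give $\frac12e^{-2\nu}t\chi^2$. The ratio is unbounded in $t$.

The quantity that does behave well under dependence is the posterior *odds* of a negative input.

**Lemma 1** *(Posterior odds).* Consider tests $1,\dots,i$ with positive loads. For $y$ in the support of $W_1^{i-1}$, define
$$
O_i(y)=\frac{\mathbb P[U_i=0\mid (Y_1,\dots,Y_{i-1})=y]}{\mathbb P[U_i=1\mid (Y_1,\dots,Y_{i-1})=y]}.
$$
Then
$$
\sum_yW_1^{i-1}(y)\,O_i(y)\le\frac1{e^{\nu_i}-1}. \tag{3}
$$

*Proof.* Let $Z_u$ be the distribution of $(Y_1,\dots,Y_{i-1})$ given $U_i=u$. With positive probability, all $i$ tests contain a defective. Hence $Z_1>0$ on the support of $W_1^{i-1}$, and Bayes' rule gives
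$$
O_i(y)=\frac1{e^{\nu_i}-1}\cdot\frac{Z_0(y)}{Z_1(y)}.
$$

Let $B\subseteq\{1,\dots,i-1\}$ be the set of earlier tests that contain a defective item *belonging to test $i$*. The items outside test $i$ are independent of those inside it, and on their own they generate the distribution $Z_0$. Given the statuses of the items in test $i$, the outcomes in $B$ are fresh draws from $W_1$. The remaining outcomes have their marginal distribution under $Z_0$. Therefore,
$$
Z_1(y)=\mathbb E\big[\,W_1^B(y_B)\,Z_0(y_{B^c})\ \big|\ U_i=1\big], \tag{4}
$$
where the expectation is over $B$.

Restrict attention to those $y$ with $W_1^{i-1}(y)Z_0(y)>0$, as the others contribute nothing to (3). For these $y$, every term averaged in (4) is positive. The convexity of $z\mapsto1/z$ yields
$$
\sum_yW_1^{i-1}(y)\frac{Z_0(y)}{Z_1(y)}
\le\mathbb E\bigg[\sum_yW_1^{B^c}(y_{B^c})\,\frac{Z_0(y)}{Z_0(y_{B^c})}\ \bigg|\ U_i=1\bigg].
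$$
The last ratio is the conditional probability of $y_B$ given $y_{B^c}$. Summing first over $y_B$ and then over $y_{B^c}$ gives at most one. ∎

**Theorem 2** *(Non-asymptotic divergence bound).* Under any independent prior, every set $V$ of tests with positive loads satisfies
$$
D\big(W_1^V\,\big\|\,P_{Y_V}\big)\le C_{\rm sep}\sum_{i\in V}\frac1{\nu_i}. \tag{5}
$$
Consequently, if all $\pi_j$ are positive, then every test matrix satisfies
$$
\sum_{j=1}^p\pi_j\,D\big(P_{Y_{V_j}\mid\beta_j=1}\,\big\|\,P_{Y_{V_j}}\big)\le nC_{\rm sep}. \tag{6}
$$

*Proof.* Define $\Lambda(0)=0$ and, for $z>0$,
$$
\Lambda(z)=\frac1{\log(1+1/z)}=\int_0^1z^t(1+z)^{1-t}\,dt .
$$
This is the logarithmic mean of $z$ and $1+z$. Each integrand is increasing and concave in $z$, so $\Lambda$ is too.

Order the tests in $V$ arbitrarily. Given the earlier outcomes, $Y_i$ has distribution $P_\nu$ with $\nu=\log(1+1/O_i)$, where $P_\infty=W_1$. By the definition of $C_{\rm sep}$, its divergence from $W_1$ satisfies
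$$
D(W_1\|P_\nu)\le\frac{C_{\rm sep}}{\nu}=C_{\rm sep}\,\Lambda(O_i).
$$
We now apply the chain rule, Jensen's inequality and Lemma 1, in that order. With the earlier outcomes drawn from $W_1$, this gives
$$
D\big(W_1^V\|P_{Y_V}\big)\le C_{\rm sep}\sum_{i\in V}\mathbb E[\Lambda(O_i)]
\le C_{\rm sep}\sum_{i\in V}\Lambda\Big(\frac1{e^{\nu_i}-1}\Big)
=C_{\rm sep}\sum_{i\in V}\frac1{\nu_i}.
$$

To obtain (6), take $V=V_j$, multiply by $\pi_j$, and sum over $j$. Each test contributes at most $C_{\rm sep}$, because $\sum_{j:\,i\in V_j}\pi_j\le\nu_i$. ∎

We will combine Theorem 2 with the following consequence of data processing. For distributions $P,Q$ and any event $A$,
$$
P(A)\log\frac1{Q(A)}\le D(P\|Q)+\log2. \tag{7}
$$

### B. Removing Large Tests and Heavy Items

The next step applies both to the uniform prior and to the independent prior with $\pi_j=k/p$. Fix the matrix, suppose that $n=O(k\log p)$, and let $\delta\in(0,\frac1{30}]$.

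Call a test *saturated* if it contains more than $pk^{\delta-1}$ items. Such a test has input zero with probability at most $e^{-k^\delta}$. Setting the inputs of all saturated tests to one therefore changes the distribution of $(S,\mathbf Y)$ by at most $ne^{-k^\delta}$ in total variation.

Call an item *heavy* if it lies in more than $k^{2\delta}$ unsaturated tests. Counting incidences shows that there are at most $npk^{-1-\delta}=o(p)$ heavy items. Let $S_0$ be the set of heavy defectives. Then $\mathbb E|S_0|=o(k)$, and $\mathbb P[|S_0|>\epsilon k]\le e^{-\Omega(k)}$ for each fixed $\epsilon>0$.

Condition on $S_0$, and on the outcomes of all tests that are saturated or contain an item of $S_0$. Given $S_0$, these outcomes are draws from $W_1$, independent of everything else. Delete these tests and all heavy items. We call the result the **reduced instance**. It has the following properties.

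- It has $p(1-o(1))$ items and at most $n$ tests.
- Each test contains at most $pk^{\delta-1}$ items, and each item lies in at most $k^{2\delta}$ tests.
- The prior is still independent, or is uniform over sets of size $k-|S_0|$, respectively.
- Own-test and histogram decoders remain in their respective classes.

In particular, any given item shares a test with at most
$$
\Delta:=pk^{3\delta-1} \tag{8}
$$
items, counting itself.

### C. Asymptotic Analysis

**Theorem 3** *(Converse for the average number of errors).* Let $1\le d=O(k)$. For any test matrix and any admissible decoder with $\mathbb E[N_{\rm pos}]\le d$,
$$
\mathbb E[N_{\rm neg}]\ \ge\ k\bigg(1-\frac{nC_{\rm sep}}{k\log(p/d)}-o(1)\bigg). \tag{9}
$$

*Proof.* We may assume that $nC_{\rm sep}\le k\log(p/d)$, since (9) is otherwise trivial. Condition on the matrix, and pass to the reduced instance with $\delta=\frac1{30}$. By Markov's inequality, with probability $1-o(1)$ we have $|S_0|=o(k)$ and a conditional mean of $N_{\rm pos}$ of at most $d\log p$. It suffices to bound the mean of $|S\cap\hat S|$ in such a reduced instance.

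Let $k'$ and $p'$ be its numbers of defectives and items, and set $\pi=k'/p'$. Define
$$
a_j=\mathbb P[\hat\beta_j=1\mid\beta_j=0],\qquad b_j=\mathbb P[\hat\beta_j=1\mid\beta_j=1].
$$
Then $\sum_ja_j\le2d\log p$ and $\mathbb E|S\cap\hat S|=\pi\sum_jb_j$.

Suppose first that fewer than $\sqrt k$ tests remain. Then all but $o(p)$ items lie in no test. For such an item $j$, couple the cases $\beta_j=0$ and $\beta_j=1$ by exchanging $j$ with a random defective. With probability $1-o(1)$, that defective also lies in no test, so $b_j\le a_j+o(1)$. Hence $\pi\sum_jb_j=o(k)$, as required. We may thus assume that at least $\sqrt k$ tests remain.

*Step 1: Removing the histogram.* Fix $j$. Let $\mathcal N$ be the set of other items that share a test with $j$, and let $T=S\cap\mathcal N$. By (8) and the Chernoff bound, $|T|\le k^{4\delta}$ except with probability $p^{-\omega(1)}$, for either value of $\beta_j$.

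Let $H$ be the histogram of the outcomes outside $V_j$. Given $(T,\beta_j)$, it is independent of $Y_{V_j}$. Let $R$ be the distribution that $H$ would have if the defective set were a uniform $k'$-subset of the items outside $\mathcal N\cup\{j\}$.

We claim that under full support, the conditional distribution of $H$ given $(T,\beta_j)$ is within $k^{-\Omega(1)}$ of $R$ in total variation, whenever $|T|\le k^{4\delta}$. The two defective sets can be coupled so that they differ in at most $2|T|+2$ items. The test inputs then differ in $O(k^{6\delta})$ places.

To bound the effect of one such place, fix two output symbols. By full support, each outcome can be generated so that, with a constant probability, it is a fair choice between these two symbols. Moving one count of $H$ between them thus amounts to shifting a symmetric binomial variable by one. Except with probability $e^{-\Omega(\sqrt k)}$, this variable has $\Omega(\sqrt k)$ trials, so the shift costs $O(k^{-1/4})$ in total variation. The total cost is $O(k^{6\delta-1/4})=O(k^{-1/20})$, which proves the claim.

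Let $\psi_j(y)$ be the probability of accepting $j$ when $Y_{V_j}=y$ and $H$ is drawn independently from $R$. For an own-test decoder, this is simply the acceptance probability, and the claim is not needed. Set $\epsilon=1/\log p$ and $A_j=\{y:\psi_j(y)\ge\epsilon\}$. For large $p$, we obtain
$$
b_j\le W_1^{V_j}(A_j)+2\epsilon,\qquad
a_j\ge\frac\epsilon2\,\mathbb P\big[Y_{V_j}\in A_j,\ |T|\le k^{4\delta}\,\big|\,\beta_j=0\big]. \tag{10}
$$

*Step 2: Passing to an independent prior.* Write $M=|\mathcal N|$, and write $(x)_s$ for the falling factorial. For $t\subseteq\mathcal N$ of size $s\le k^{4\delta}$,
$$
\begin{aligned}
\mathbb P[T=t\mid\beta_j=0]
&=\frac{(k')_s}{(p'-1)_s}\cdot\frac{(p'-1-k')_{M-s}}{(p'-1-s)_{M-s}}\\
&\ge\pi^s(1-\pi)^{M-s}\exp\Big(-O\Big(\frac{s^2}k+\frac{\pi M^2}p\Big)\Big).
\end{aligned}
$$
The last factor tends to one, since $8\delta<1$.

Let $Q_j$ be the distribution of $Y_{V_j}$ when $j$ is non-defective and the other items are defective independently with probability $\pi$. The Chernoff bound on $|T|$ also holds under this prior. Hence (10) gives
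$$
a_j\ge\frac\epsilon4\big(Q_j(A_j)-p^{-\omega(1)}\big). \tag{11}
$$

*Step 3: Summing over the items.* Call $j$ *good* if $a_j\le(d/p)\log^2p$ and each of its tests contains more than $\log p$ items. All but $o(p)$ items are good, because $\sum_ja_j\le2d\log p$ and $n\log p=o(p)$. For a good item, (11) implies
$$
\log\frac1{Q_j(A_j)}\ge(1-o(1))\log\frac pd .
$$

Let $m_i$ be the number of items in test $i$. Under the prior defining $Q_j$, each test $i\in V_j$ has load at least $\pi(m_i-1)$. Thus, (5) gives
$$
\sum_{j\ \rm good}D(W_1^{V_j}\|Q_j)\le C_{\rm sep}\sum_{i:\,m_i>\log p}\frac{m_i}{\pi(m_i-1)}\le(1+o(1))\frac{nC_{\rm sep}}\pi .
$$
Applying (7) to each $A_j$ and using (10), we conclude that
$$
\pi\sum_jb_j\le\frac{nC_{\rm sep}}{\log(p/d)}+o(k).
$$
The heavy defectives and the exceptional conditionings contribute a further $o(k)$. This proves (9). ∎

The next corollary returns to the definition (2), in which a rule may read all of $\mathbf Y$.

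**Corollary 1** *(Tests in random order).* Suppose that the noise has full support, and that the distribution of $\mathbf X$ is invariant under permutations of its rows. Then Theorem 3 holds for every decoder of the form (2).

*Proof.* Generate $(\mathbf X,\mathbf Y)$ by applying an independent uniform row permutation to a copy $(\mathbf X',\mathbf Y')$. Given the copy, the distribution of $(\mathbf X_j,\mathbf Y)$ depends only on the joint type of $(\mathbf X'_j,\mathbf Y')$. This type is determined by the outcomes of the tests containing $j$ and the histogram of $\mathbf Y'$.

Each item is therefore accepted with the same conditional probability as under a randomized histogram decoder for $\mathbf X'$. The means of $N_{\rm pos}$ and $N_{\rm neg}$ depend only on these individual probabilities. ∎

Corollary 1 includes the Bernoulli, constant column weight and doubly regular designs. It also includes any spatially coupled or algebraic design whose rows have been shuffled.

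## IV. Converse Results for the Error Probability

A large value of $\mathbb E[N_{\rm pos}]$ does not by itself imply failure, since false positives might occur in rare, large clusters. We now rule this out when $k$ is large enough. The argument also allows all items to receive a common *hint*, which may be an arbitrary function of $(\mathbf X,S,\mathbf Y)$.

We use Finner's inequality [12], as in the read-$k$ tail bounds of [13]. It states that if $f_1,f_2,\dots$ are nonnegative functions of independent variables, and each variable affects at most $\Delta$ of them, then
$$
\mathbb E\prod_jf_j\le\prod_j\big(\mathbb E f_j^\Delta\big)^{1/\Delta}.
$$
Let $Z=\sum_jI_j$ be a sum of indicators with this dependence structure. Taking $f_j=2^{-I_j/\Delta}$ gives $\mathbb E[2^{-Z/\Delta}]\le e^{-\mathbb E Z/(2\Delta)}$. By Markov's inequality,
$$
\mathbb P[Z\le\mathbb EZ/2]\le e^{-\mathbb EZ/(7\Delta)}. \tag{12}
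$$

**Theorem 4** *(Strong converse).* Fix $0<\alpha<\alpha'\le1$, and let $\mu=\min\{\log k,\log(p/k)\}$. There is a constant $c>0$ for which the following holds for large $p$. If $n\le\alpha k\mu/C_{\rm sep}$, then for any matrix and any own-test decoder with a common hint of at most $k^c$ bits,
$$
\mathbb P\big[\,|\hat S\cap S|\ge\alpha'k\ \text{ and }\ |\hat S|\le k^{1+c}\,\big]\le e^{-k^c}. \tag{13}
$$
In particular, (13) holds for histogram decoders, whether or not the noise has full support.

*Proof.* Let $\alpha''=(\alpha+\alpha')/2$ and $\xi=1-\alpha/\alpha''$. Since $\mu=\Theta(\log k)$, we can choose $\delta\in(0,\frac1{30}]$ such that $k^{5\delta}\le e^{\xi\mu}$ for large $p$. Set $c=\delta/2$.

Fix the matrix and all randomness of the decoder. By a union bound, we may replace the hint by a constant, at the cost of a factor $2^{k^c}$. We may also use the independent prior with $\pi=k/p$, at the cost of a factor $p+1$. This is because $k$ is then the most likely value of $|S|$, and conditioning on $|S|=k$ restores the uniform prior. It now suffices to bound the probability of the event in (13) by $O(n)e^{-k^\delta/7}$.

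Pass to the reduced instance, and let $\epsilon=(\alpha'-\alpha'')/3$. We may assume that $|S_0|\le\epsilon k$. Define
$$
a_j=\mathbb P[\hat\beta_j=1],\qquad b_j=\mathbb P[\hat\beta_j=1\mid\beta_j=1],\qquad B=\sum_jb_j .
$$

*Case 1: $B<\alpha''p$.* The outcomes of a defective's own tests have distribution $W_1^{V_j}$, whatever the other defectives are. Given $S$, the mean number of accepted defectives is therefore $\sum_{j\in S}b_j$. By the Chernoff bound, this is at most $(\alpha''+\epsilon)k$, except with probability $e^{-\Omega(k)}$.

Except with probability $n2^{-6k^\delta}$, each test contains at most $6k^\delta$ defectives. For such $S$, one outcome affects at most $6k^\delta$ of their decisions. McDiarmid's inequality bounds the probability of an upward deviation of $\epsilon k$ by
$$\exp\big(-\Omega(k^{2-2\delta}/n)\big)\le e^{-\sqrt k}.$$
Outside these events, fewer than $\alpha'k$ defectives are accepted, even counting those in $S_0$.

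*Case 2: $B\ge\alpha''p$.* By (6) and (7),
$$
\sum_jb_j\log\frac1{a_j}\le\frac{nC_{\rm sep}}\pi+p\log2\le p(\alpha\mu+\log2).
$$
Since $b_j\le1$, Jensen's inequality shows that the left-hand side is at least $B\log(B/\sum_ja_j)$. Hence, the number $Z$ of accepted items satisfies
$$
\mathbb EZ=\sum_ja_j\ge\alpha''p\exp\Big(-\frac{\alpha\mu+\log2}{\alpha''}\Big)
\ge k^{4\delta}pe^{-\mu}=k^{4\delta}\max\Big\{k,\frac pk\Big\}
$$
for large $p$.

The decisions are functions of independent variables, namely the item statuses and the noise in each test. By (8), each of these variables affects at most $\Delta=k^{3\delta}p/k$ decisions. Thus $\mathbb EZ/\Delta\ge k^\delta$. By (12), except with probability $e^{-k^\delta/7}$, we have
$$|\hat S|\ge Z>\tfrac12k^{1+4\delta}>k^{1+c}.$$

In both cases, the event in (13) has the required probability. Finally, a histogram can be described by $O(\log n)$ bits, so it is a valid hint. ∎

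Combining the preceding theorems gives the optimal performance of separate decoding.

**Corollary 2** *(Thresholds over all test matrices).* Optimize over all test matrices and admissible decoders. Then the following hold, with thresholds understood up to a factor $1+o(1)$.

(i) If $n/n^*\to\alpha\ge0$, then the minimum of $\mathbb E[N_{\rm err}]$ is $k\big(\max\{0,1-\alpha\}+o(1)\big)$.

(ii) The threshold for achieving $\mathbb E[N_{\rm pos}]\to0$ together with $\mathbb E[N_{\rm neg}]=o(k)$ is $k\log p/C_{\rm sep}$.

(iii) For fixed $\alpha_{\rm pos}>0$ and $\alpha_{\rm neg}\in(0,1)$, the threshold for achieving $P_e(\alpha_{\rm pos}k,\alpha_{\rm neg}k)\le1/p$ is $(1-\alpha_{\rm neg})n^*$.

(iv) If $\theta\ge\frac12$, then the error probability in (iii) tends to one whenever $n$ is below that threshold by a constant factor.

*Proof.* Theorem 1 gives the achievability statements, using $d=k$ for (i) and (iii), and $d=1$ for (ii).

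For the converse in (i), either $\mathbb E[N_{\rm pos}]>k$, or Theorem 3 applies with $d=k$. For (ii), apply Theorem 3 with $d=1$. For (iii), the condition $P_e\le1/p$ implies that $\mathbb E[N_{\rm pos}]\le\alpha_{\rm pos}k+1$ and $\mathbb E[N_{\rm neg}]\le\alpha_{\rm neg}k+1$, so Theorem 3 applies again. For (iv), we have $\mu=\log(p/k)-O(1)$, and Theorem 4 applies with $\alpha'=1-\alpha_{\rm neg}$. ∎

## V. Applications to Specific Models

**Noisy OR models.** The rate $C_{\rm sep}$ is strictly below the capacity $C$ for every channel. To see this, let
$$
\Gamma(\nu)=D(W_0\|P_\nu)+(e^\nu-1)D(W_1\|P_\nu).
$$
Then $e^{-\nu}\Gamma(\nu)$ is the mutual information of a test with load $\nu$. We have $\Gamma(0)=0$ and $\Gamma'(\nu)=e^\nu D(W_1\|P_\nu)$. By strict convexity, $D(W_1\|mW_0+(1-m)W_1)/m$ is strictly increasing in $m$, so $\Gamma'$ is strictly decreasing. It follows that
$$\nu D(W_1\|P_\nu)<e^{-\nu}\Gamma(\nu)\le C.$$

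In the noiseless model, $C_{\rm sep}=(\log2)^2$ and $C=\log2$. Under symmetric noise,
$$
C_{\rm sep}=\max_{\nu>0}\ \nu\,D_2\big(\rho\,\big\|\,\rho+(1-2\rho)e^{-\nu}\big),
$$
where $D_2$ is the binary divergence. For $\rho=0.11$, numerical evaluation gives $C_{\rm sep}\approx0.246$, compared with $C\approx0.347$. By Corollary 2, no choice of matrix reduces this gap for admissible decoders.

**The parity model.** The framework of [2] also allows an outcome to depend on the *number* of defectives in the test. Identity (4) then fails, and so can the converse.

Suppose that each outcome is the number of defectives modulo two. Under Bernoulli testing with inclusion probability $\nu/k$, the rate of separate decoding from [2] evaluates to
$$
\nu e^{-2\nu}\log\coth\nu\le\frac{\nu}{\sinh2\nu}\le\frac12 .
$$
In contrast, a block design attains the capacity $\log2$.

**Proposition 1** *(Parity tests).* In the parity model, for every $\epsilon>0$, there are a random matrix with $n\le(1+\epsilon)k\log_2(p/k)$ tests for large $p$, and an own-test decoder, such that $\mathbb E[N_{\rm err}]=o(k)$.

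*Proof.* Fix a small $\eta>0$, and let $m=\lceil\log p\rceil$. Divide the items into blocks of size $M=\lceil mp/k\rceil$, with the last block possibly smaller. Give each block its own
$$
L=\bigg\lceil\frac{(1+2\eta)\,m\log(p/k)}{-\log(\frac12+\eta)}\bigg\rceil
$$
tests, with independent $\mathrm{Bernoulli}(1-\eta)$ entries. The total number of tests is $(1+O(\eta)+o(1))k\log_2(p/k)$.

Accept $j$ if its block contains a set $T\ni j$, of size at most $(1+\eta)m$, whose columns sum modulo two to the observed outcomes on $V_j$. A defective can be rejected only if its block has more than $(1+\eta)m$ defectives. This has probability $o(1)$.

Now let $j$ be non-defective, and fix a candidate $T$. Let $E$ be the symmetric difference of $T\setminus\{j\}$ and the set of defectives in the block. For $T$ to succeed, the columns in $E$ must sum to one on every test of $V_j$. These columns are independent of column $j$.

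A single test meets this requirement with probability at most $1-\eta+\eta^2$, whatever $E$ is. If $|E|\ge t_0$ for a sufficiently large constant $t_0=t_0(\eta)$, then the probability is at most $\frac12+\eta$. The map $T\mapsto E$ is injective, so a union bound shows that $j$ is accepted with probability at most
$$
(M+1)^{t_0}(1-\eta+\eta^2)^L+\Big(\frac{2ep}k\Big)^{(1+\eta)m}\Big(\frac12+\eta\Big)^L=p^{-\omega(1)} .
$$
Taking $\eta$ sufficiently small completes the proof. ∎

## VI. Conclusion

For noisy OR tests, the rate attained by Bernoulli testing is optimal over all matrices for admissible decoders, under the criteria of Corollary 2. The gap to capacity is therefore caused by the decoder. Reducing it requires more information about other tests than their histogram provides.

Two questions remain. The first is whether the threshold persists for $\theta<\frac12$ when the error probability may vanish arbitrarily slowly. In the noiseless case, this is an analog, for growing $k$, of the capacity problem for almost disjunctive codes [14]. The second is the optimal constant for exact recovery at fixed $\theta>0$. Corollary 2(ii) shows that $\mathbb E[N_{\rm err}]\to0$ requires at least $(1-o(1))k\log p/C_{\rm sep}$ tests, but our argument does not capture the additional cost of eliminating every false negative.
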